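# Optimal Shallow Statistical Solvers Can Prefer the Wrong Power Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Statistical Solver (DSS) is a Graph Neural Network trained on the residual of a system of equations, without solved examples. The AC power flow equations have many solutions, all with zero residual. This paper asks which of them the training objective prefers when the number $k$ of message-passing steps is below the diameter. We study grids in which $n$ identical resistive subnetworks, each with several steady states and an independent uniform injection, are attached to a lossless trunk of high susceptance. The DSS has node identifiers and unrestricted width. On a radial feeder, for $k$ between a constant and $n/3$, the optimal loss per subnetwork is $e^{-\Theta(k)}$, whereas DSSs that respect the normal operating state reach only $\Theta(1/k)$. Every near-optimal DSS is wrong, by a fixed margin, on a constant expected fraction of the subnetworks. The supervised optimum at the same depth makes no such error. The results apply to a small load behind a line of arbitrarily small positive resistance, and to rings whose spurious states have nominal voltages and arbitrarily small line angles. They concern the minimizers of the expected loss, not the dynamics of training.

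## 1 Introduction

Donon et al. [1] train a Graph Neural Network to solve a distribution of problems by minimizing the expected value of the problems' own objective. They compare this with the *proxy* approach, which imitates a classical solver. Their theory assumes that each problem has a unique solution and that the depth exceeds the diameter. Their main application is AC power flow, for which they do not prove uniqueness.

Power flow solutions are in fact far from unique. Besides the normal operating point there are low-voltage solutions and solutions with circulating flows [2, 3]. All have zero residual, so one might expect the objective to be indifferent between them. A good initialization would then be enough to settle the matter. We show that a limited receptive field can break this tie against the normal solution, by an exponential margin.

The reason is that a shallow network cannot route a local power imbalance to a distant slack bus. If it stays on the normal branch, it must leave the imbalance in the residual. But different branches dissipate different amounts of power. By choosing a suitable subset of subnetworks to put on a spurious branch, it can absorb the imbalance locally, almost exactly.

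Recent depth lower bounds for power flow concern the error with respect to a prescribed solution, in the DC model [4] and in the AC model [5]. There the error arises because the necessary input is out of reach. The flows that our optimal solvers get wrong depend only on an input a bounded number of hops away. Small residuals are also known to hide large errors in ill-conditioned problems [6]. Residual training has been observed to settle on unphysical solutions [7] and to discover several branches [8]. We know of no earlier result that determines how the optimal residual decays with depth when branches can be mixed, or that shows that limited depth forces all near-optimal solvers off the normal branch.

Our first contribution is a lower bound on the loss of any local solver in terms of the entropy of its branch choices. Our second contribution is a solver whose loss is exponentially small in the size of the groups of subnetworks that it balances. It rests on a random subset sum lemma for weakly nonlinear analytic maps. The third contribution is that the two bounds match, up to constants in the exponent, on feeders and on binary trees. Throughout, the trunk of the grid is lossless, and for the upper bounds it is also stiff.

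The use of power flow branches to encode subset sum comes from NP-hardness proofs [9]. Exponentially accurate random subset sums are due to Lueker [10], and the linear multidimensional case is treated in [11, 12]. Our lemma follows the plan of [12]: round a linear program, then repair the error by Fourier analysis. A contour deformation replaces the product formula, which is unavailable for nonlinear maps.

Section 2 defines the grids, and Section 3 relates DSSs to local solvers. Section 4 states the results. Section 5 gives two concrete families, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Definitions and Problem Statement

### 2.1 Notations and Definitions

**Loss function** Write $\mathrm j$ for the imaginary unit. The state $U_i$ of bus $i$ consists of a magnitude and an angle $\theta_i$, which define a voltage $V_i\in\mathbb C$. A line of admittance $y_{il}$ draws the power $S_{il}=V_i\,\overline{y_{il}(V_i-V_l)}$ from bus $i$. Put $S_i=\sum_l S_{il}$. The loss of [1, eq. (11)] is $\ell=\sum_i\ell_i$, where $\ell_i$ is the sum of

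- $(\operatorname{Re}S_i-P_i)^2$, unless $i$ is the slack bus;
- $(\operatorname{Im}S_i-Q_i)^2$, if $i$ is a PQ bus;
- $\lambda(|V_i|-1)^2$, if $i$ is a PV bus or the slack bus.

Here $P_i,Q_i$ are prescribed injections and $\lambda>0$. In [1] the last term uses the signed magnitude output by the network. This can only increase the loss, and it does not affect our constructions.

**Units** A *unit* is a connected network with a distinguished PV bus, its *terminal*. Its other buses are *inner* buses. Their data are fixed, except for the active injection $p$ at one *input bus*, which ranges over a compact interval $I$ of positive length. Given voltages on the unit, let $x$ be the active power that its lines deliver to the terminal. Let $\ell^{\rm unit}$ be the loss of the inner buses plus the voltage term of the terminal.

A unit is *regular* if there are real analytic functions $h_0,\dots,h_{M-1}$ on $I$, with pairwise disjoint ranges and nowhere vanishing derivatives, such that:

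- for each $s$ there is a state $U^s(p)$, continuous in $p$, with terminal voltage $1$, $\ell^{\rm unit}=0$ and $x=h_s(p)$;
- for some $\rho,K>0$, every state with $\ell^{\rm unit}\le\rho^2$ satisfies
$$\min_s|x-h_s(p)|\le K\sqrt{\ell^{\rm unit}}.\tag{1}$$

We call $U^s$ *branch* $s$, and branch $0$ is the normal one. A regular unit is *dissipative* if $M\ge2$ and $h_0'-h_1'$ vanishes nowhere on $I$. Section 5 gives examples. A unit with lossless lines has $M=1$, since it delivers exactly the sum of its injections.

All constants $c,C,C_0,k_0,m_0,w_0$ are positive and depend only on the unit, $I$ and $\lambda$. So do the constants implicit in $O$ and $\Theta$.

**Grids** A *trunk* is a connected network consisting of a slack bus and of PV buses with zero injection. Its lines are lossless, with a common susceptance $b$, so that $\operatorname{Re}S_{il}=b|V_i||V_l|\sin(\theta_i-\theta_l)$. A *grid* is obtained by identifying the terminals of $n$ copies of a regular unit with distinct non-slack trunk buses. The inputs $p_1,\dots,p_n$ are independent and uniform on $I$.

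The grid is *stiff* if $b\ge C_0n^2$, for a sufficiently large constant $C_0$. On a chain of $n$ comparable loads, this is the scaling that keeps the total angle drop small.

**Property 1.** *In a stiff grid, for every input and every choice of one branch per unit, there is a unique state of zero loss with the following properties: the units are on these branches up to rotation, the slack angle is $0$, and all trunk angle differences lie in $[-\pi/6,\pi/6]$. This state is continuous in the input.*

The *normal solution* $U^*(p)$ is the one with all units on branch $0$.

### 2.2 Problem Statement

For a solver $f:p\mapsto U$, the objective of the Statistical Solver Problem, normalized per unit, is
$$\mathcal L(f)=\tfrac1n\,\mathbb E\,\ell(f(p),p).$$
The proxy objective is $\mathbb E\|f(p)-U^*(p)\|^2$.

Let $\Gamma$ be half the smallest distance between the ranges of two of the $h_s$, with $\Gamma=1$ if $M=1$. The solver *misreports* unit $u$ if its predicted delivered power satisfies $|x_u-h_0(p_u)|\ge\Gamma$. Let $\operatorname{err}(f)$ be the expected fraction of misreported units. We call $f$ *faithful* if $\operatorname{err}(f)=0$.

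Our question is whether $\mathcal L$ can be minimized, at a given depth, by faithful solvers.

## 3 Deep Statistical Solvers as Local Solvers

We use the architecture of [1, Section 3], with $k$ updates, messages sent along lines, and no restriction on the latent dimension or on the size of the blocks. Each bus carries a distinct identifier. In the encoding of [1], this can be stored in an input coordinate that the loss ignores: the reactive demand of a PV bus, or the voltage setpoint of a PQ bus. After a uniformly random renumbering of the buses, our distributions satisfy the four hypotheses of [1, Theorem 1].

A solver is *$r$-local* if it is bounded and measurable, and each $U_i$ depends only on the inputs located within distance $r$ of bus $i$. The following is an instance of the known correspondence between message passing with identifiers and local algorithms [13].

**Property 2.** *On a given grid, a DSS with $k$ updates is $(k-1)$-local. Every $(k-1)$-local solver is an almost everywhere limit of uniformly bounded DSSs with $k$ updates. If the solver is continuous, the convergence can be made uniform.*

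Hence both classes have the same infimum of $\mathcal L$, which we denote by $\mathcal L_k^*$. Let $\mathcal L_k^{\rm faith}$ be the infimum over faithful DSSs with $k$ updates. In a stiff grid both vanish once $k$ exceeds the diameter.

## 4 Optimal Shallow Solvers Leave the Normal Branch

**Labels** The *label* $s_u$ of unit $u$ is the smallest index $s$ minimizing $|x_u-h_s(p_u)|$. It is a random variable determined by the solver. A unit with a nonzero label is misreported.

**Theorem 1.** *Consider any grid and any $r$-local solver. Let $S$ be a set of $m\ge1$ units. Let $\mathcal N$ be a set of buses that contains all buses within distance $r+1$ of the input buses of $S$, contains every unit that it meets, and does not contain the slack bus. Let $\operatorname{Ent}$ be the joint Shannon entropy, in nats, of the labels of the units in $\mathcal N$. Then*
$$\mathbb E\sum_{i\in\mathcal N}\ell_i\ \ge\ c\,\frac m{|\mathcal N|}\,e^{-4\operatorname{Ent}}.$$

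*Sketch of the proof* (see Appendix A.2). The predicted power leaving $\mathcal N$ cannot depend on the inputs of $S$. For each fixed vector of labels, the power delivered by the units is unlikely to match it. A small loss therefore requires many different label vectors.

**Cells** A *cell* is a set of trunk buses of one of two kinds. A *corridor* induces a path, each of its buses carries a unit, and only its two ends may have trunk neighbors outside it. A *pendant tree* induces a tree in which only one bus, the root, may have trunk neighbors outside it. The units of a corridor are numbered along the path, and those of a pendant tree arbitrarily.

**Theorem 2.** *Consider a stiff grid whose terminals are covered by disjoint cells, each carrying at least $m\ge m_0$ units. Suppose that each cell, together with its units, has diameter at most $r$. The rest of the trunk is arbitrary. Then there are $r$-local solvers as follows.*

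1. *A continuous solver with all units on branch $0$ and $\mathcal L\le C/m$.*
2. *If the unit is dissipative, a solver with $\mathcal L\le C/m^2$. In each cell it puts an interval of units on one of the branches $0,1$, and the remaining units on the other.*
3. *If the unit is dissipative, a solver that uses only branches $0,1$ and has $\mathcal L\le e^{-cm}$.*

*Sketch of the proof* (see Appendices A.3 and A.4). Fix the angles at the boundaries of the cells. A corridor must then meet two constraints, one on its total power and one on its total angle drop. There are $2^m$ ways to choose its branches. With overwhelming probability, one of them meets both constraints up to $e^{-cm}$.

**Two families of grids** The trunk of a *feeder* is a path with the slack bus at one end and a unit on each of its $n$ other buses. The trunk of a *tree grid* is a complete binary tree with the slack bus at the root and a unit on each of its $n$ leaves.

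**Corollary 1.** *Let the unit be dissipative and the grid stiff. Suppose either that the grid is a feeder, $k_0\le k\le n/3$ and $\nu=k$, or that it is a tree grid, $k_0\le k\le\log_2n$ and $\nu=2^{k/2}$. Then, for DSSs with $k$ updates:*

- *(a) $\mathcal L_k^*=e^{-\Theta(\nu)}$.*
- *(b) $\mathcal L_k^{\rm faith}=\Theta(1/k)$ on the feeder, and $\mathcal L_k^{\rm faith}\ge c\,\nu^{-3}$ on the tree grid.*
- *(c) Every DSS $f$ with $\mathcal L(f)\le\sqrt{\mathcal L_k^*}$ has $\operatorname{err}(f)\ge w_0$.*
- *(d) Along every minimizing sequence for the proxy objective, $\operatorname{err}\to0$.*

*If instead the unit is regular with $M=1$, then $\mathcal L_k^*=\Theta(1/k)$ on the stiff feeder, in the same range of $k$.*

**Discussion** On a sufficiently long feeder, reaching loss $\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ updates, and reaching it faithfully takes $\Theta(1/\varepsilon)$. The square root in (c) leaves an exponentially large tolerance around the optimum.

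Beating the faithful solvers does not require solving a hard combinatorial problem. The solver of Theorem 2(2) searches only over intervals. On the feeder it already improves on every faithful solver by a factor of order $k$.

Training on the discounted sum of intermediate losses, as in [1], does not change the conclusion. The latent states in the proof of Property 2 do not depend on the solver being approximated, and each step has its own decoder. All terms of the sum can therefore approach their infima together, so a minimizing sequence for the sum also minimizes its last term.

## 5 Two Dissipative Units

Both properties below are proved in Appendix A.6.

### 5.1 A load behind a resistive line

**Property 3.** *Consider one PQ bus with zero reactive injection, joined to the terminal by a line of impedance $R+\mathrm jX$ with $0<R<X$. For a suitable interval $I$ of small loads this unit is dissipative. Branch $0$ is the high-voltage solution and branch $1$ is the low-voltage solution.*

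Thus any positive resistance, however small, turns the polynomial rate of the lossless feeder into an exponential one. The constants depend on $R$.

### 5.2 A ring of generators

A low-voltage solution is easily detected. The next example shows that limits on voltage magnitudes and line angles are not a general remedy.

**Property 4.** *Fix a line admittance $g-\mathrm j\beta$ with $g,\beta>0$, and fix $\tau>0$. There is a dissipative unit that is a ring of PV buses joined by such lines. On its branches $0$ and $1$, all magnitudes equal $1$ and all line angles are smaller than $\tau$ in absolute value, modulo $2\pi$. These branches have winding numbers $0$ and $1$.*

Add to $\ell$ any continuous nonnegative penalty that vanishes whenever all magnitudes equal $1$ and all line angles are below $\tau$ modulo $2\pi$. The solvers of Theorem 2 have trunk angle differences $O(n/b)$, so for this unit and large $C_0$ they pay no penalty. The lower bounds still apply. Hence parts (a)–(c) of Corollary 1 also hold for the penalized loss.

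## 6 Conclusions and Future Work

For the grids studied here, the label-free objective at limited depth strictly prefers spurious power flows. The reduction in loss that a solver obtains is controlled by the entropy of its branch choices. The proxy objective has no such preference.

The results assume a lossless trunk of PV buses, independent inputs and, for the upper bounds, stiffness and unrestricted width. The constants were not optimized, and $k_0$ may be large. We make no claim that gradient descent finds these solvers, and the results do not conflict with the experiments of [1]. Determining the optimal rate for resistive trunks and for two-dimensional meshes remains open.

## Broader Impact

The residual is an attractive criterion for selecting learned grid simulators, because it needs no reference solution. In our examples it ranks solvers with many wrong flows above all faithful ones. Validation should therefore check the solution branch, including winding numbers, as well as the residual.

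## A Mathematical proofs

Throughout, $H=2\max_{s,p}|h_s(p)|$.

### A.1 Proofs of Properties 1 and 2

**Lemma 1.** *In a stiff grid, prescribe delivered powers with $|x_u|\le H$, and set all trunk magnitudes to $1$. There is a unique vector of trunk angles that balances every non-slack trunk bus, has slack angle $0$, and has all line angle differences in $[-\pi/6,\pi/6]$. It is continuous in $x$, and all its flows are at most $nH$ in absolute value.*

*Proof.* Extend $\sin$ from $[-\pi/6,\pi/6]$ to a $C^1$ function $\tilde s$ that is affine on each side of this interval. With the slack angle fixed at $0$, the function
$$\sum_{\text{lines }il}b\int_0^{\theta_i-\theta_l}\tilde s\ -\ \sum_ux_u\,\theta_{\text{terminal}(u)}$$
is strongly convex. Its unique critical point is continuous in $x$ and balances the flows $b\,\tilde s(\theta_i-\theta_l)$. These flows run from higher to lower angles, so they contain no directed cycle. Each is therefore at most $\sum_u|x_u|\le nH\le b/2$. Hence all angle differences lie in $[-\pi/6,\pi/6]$, where $\tilde s=\sin$. Any other solution in this range is also a critical point, which gives uniqueness. ∎

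Property 1 follows by taking $x_u=h_{s_u}(p_u)$ and rotating each unit by the angle of its terminal.

*Proof of Property 2.* Latent states start at zero. After one update a latent state depends on no random input except that of its own bus, and each further update adds one hop.

For the converse, first allow arbitrary continuous blocks. The first update stores at bus $i$ the pair $(e_i,P_ie_i)$, where $e_i$ is the basis vector indexed by its identifier. Each later update adds the second components of the neighbors. After $k$ updates, coordinate $l$ of the second component is $((\mathrm{Id}+\mathrm{Adj})^{k-1})_{il}P_l$. This coefficient is known and is positive when $\operatorname{dist}(i,l)\le k-1$. A continuous decoder thus realizes any continuous $(k-1)$-local solver.

All blocks act on compact sets, so they can be replaced by neural networks with arbitrarily small uniform error, as in [1, Appendix B.3]. Finally, a bounded measurable function on a cube is an almost everywhere limit of uniformly bounded continuous functions. ∎

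### A.2 Proof of Theorem 1

Write $\ell_{\mathcal N}=\sum_{i\in\mathcal N}\ell_i$. Let $F$ be the total predicted active power leaving $\mathcal N$ through trunk lines. Both ends of such a line are at distance more than $r$ from the input buses of $S$. So $F$ does not depend on $(p_u)_{u\in S}$.

Active flows on trunk lines inside $\mathcal N$ cancel, whatever the voltages. The active mismatches of the trunk buses of $\mathcal N$ therefore sum to $F-\sum_{u\subset\mathcal N}x_u$. If $\ell_{\mathcal N}\le t^2\le\rho^2$, then (1) and the Cauchy–Schwarz inequality give
$$\Big|F-\sum_{u\subset\mathcal N}h_{s_u}(p_u)\Big|\le(1+K)\sqrt{|\mathcal N|}\;t.\tag2$$

We use the following bound [14]: a sum of $m$ independent real random variables with densities at most $D$ has density at most $D\sqrt{2/m}$. Each $h_s(p_u)$ has bounded density, because $h_s'$ does not vanish. Fix a deterministic vector $s$ and condition on the inputs outside $S$. Then (2) has probability at most $Ct\sqrt{|\mathcal N|/m}$.

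At most $e^{2\operatorname{Ent}}$ label vectors have probability at least $e^{-2\operatorname{Ent}}$. By Markov's inequality applied to $-\log\mathbb P(s)$, the actual label vector is among them with probability at least $1/2$. Hence
$$\mathbb P(\ell_{\mathcal N}\le t^2)\le\tfrac12+Ce^{2\operatorname{Ent}}\,t\sqrt{|\mathcal N|/m}.$$
Take $t=c'e^{-2\operatorname{Ent}}\sqrt{m/|\mathcal N|}$ with $c'=\min(\rho,1/(4C))$. Since $m\le|\mathcal N|$, we have $t\le\rho$. The probability above is then at most $3/4$, so $\mathbb E\,\ell_{\mathcal N}\ge t^2/4$. ∎

### A.3 A nonlinear subset sum lemma

In this subsection the unit is dissipative. Choose $\mu$ strictly between the ranges of $h_0$ and $h_1$, and put $g_s=h_s-\mu$ for $s=0,1$. These functions have constant opposite signs, and $\alpha\le|g_s|\le H$ for some $\alpha>0$.

For $s\in\{0,1\}^m$ and $p\in I^m$, write $g_s(p)=(g_{s_i}(p_i))_{i\le m}$. Put
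$$v_i=\big(1,\ (m-i)/m\big)\in\mathbb R^2.$$
Let $\mathcal S\subset\{0,1\}^m$ consist of the indicators of intervals, including the empty one, and of their complements. Then $|\mathcal S|\le2(m+1)^2$.

**Lemma 2.** *Let $p\in I^m$ and $E\subset\{1,\dots,m\}$. For $i\in E$, let $y_i$ lie between $g_0(p_i)$ and $g_1(p_i)$. Then some $\sigma\in\mathcal S$ satisfies $\|\sum_{i\in E}(g_{\sigma_i}(p_i)-y_i)v_i\|\le6H$.*

*Proof.* Minimize $\sum_{i\in E}i^2y_i'$ over vectors $y'$ in the same box as $y$, subject to $\sum_Ey_i'v_i=\sum_Ey_iv_i$. By linear programming duality there is $\zeta\in\mathbb R^2$ such that an optimal $y_i'$ is at its upper endpoint when $i^2<\zeta\cdot v_i$, and at its lower endpoint when $i^2>\zeta\cdot v_i$. The quadratic polynomial $i^2-\zeta\cdot v_i$ in $i$ is negative on an interval and has at most two zeros. Move the coordinates at these zeros to their lower endpoints. The result corresponds to an element of $\mathcal S$, and the sum has moved by at most $2\cdot2H\cdot\sqrt2<6H$. ∎

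**Lemma 3.** *Let $m\ge m_0$. Let $\Phi$ be a $\mathbb C^2$-valued map, holomorphic near the polydisc $\{a\in\mathbb C^m:|a_i|\le2H\}$ and real at real points. Suppose that $\Phi(0)=0$ and that, on the polydisc,*
$$\|\partial_i\Phi-v_i\|\le1/(4m^2)\quad\text{for all }i.\tag3$$
*If $p$ is uniform on $I^m$, then with probability at least $1-e^{-cm}$ some $s\in\{0,1\}^m$ satisfies $\|\Phi(g_s(p))\|\le e^{-cm}$.*

*Proof.* The proof has four steps.

*Step 1: centering.* Fix an integer $J$ with $2J\alpha\ge H$. Split the indices into blocks of $2J+1$ consecutive indices and a shorter remainder. Let $T$ be the set of block centers, and let $\bar g=(g_0+g_1)/2$.

For a noncentral index $i$ in the block with center $l$, put $y_i=-\bar g(p_l)/(2J)$. On the remainder put $y_i=0$. Then $|y_i|\le\alpha$. Since $v_i$ is affine in $i$, we have $\sum_{i\notin T}y_iv_i=-\sum_{l\in T}\bar g(p_l)v_l$. By Lemma 2, for every $p$ there is $\sigma\in\mathcal S$ such that
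$$z:=\sum_{i\notin T}g_{\sigma_i}(p_i)v_i+\sum_{i\in T}\bar g(p_i)v_i\quad\text{satisfies}\quad\|z\|\le6H.\tag4$$

For an arbitrary $\sigma\in\mathcal S$, let $s$ agree with $\sigma$ outside $T$ and be uniformly random on $T$. Define
$$\chi_\sigma(\xi)=\mathbb E_s\,e^{\mathrm j\,\xi\cdot\Phi(g_s(p))},\qquad\xi\in\mathbb R^2,$$
and put $\xi_0=1/(6H)$.

*Step 2: low frequencies.* Suppose that $\sigma$ satisfies (4) and $\|\xi\|\le\xi_0$. By (3), $\Phi(g_s(p))$ is within $H/(4m)$ of $\sum_ig_{s_i}(p_i)v_i$. Thus, with $d_i=(g_0-g_1)(p_i)/2$,
$$\operatorname{Re}\chi_\sigma(\xi)\ge\cos(\xi\cdot z)\prod_{i\in T}\cos(d_i\,\xi\cdot v_i)-\frac1{24m}.$$
Here $\cos(\xi\cdot z)\ge1/2$. All factors of the product are positive, since $|d_i\,\xi\cdot v_i|\le\sqrt2/6$. If $\|\xi\|\le\xi_0/\sqrt m$, the product is at least $1-1/36$. So for every weight $w$ with values in $[1/2,1]$ on the disc $\|\xi\|\le\xi_0$,
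$$\int_{\|\xi\|\le\xi_0}w\operatorname{Re}\chi_\sigma\ \ge\ \pi\xi_0^2\Big(\frac1{8m}-\frac1{24m}\Big)\ \ge\ \frac{\xi_0^2}{4m}.\tag5$$

*Step 3: high frequencies.* We claim that for every fixed $\sigma\in\mathcal S$ and every $\|\xi\|\ge\xi_0$,
$$\mathbb E_p|\chi_\sigma(\xi)|\le e^{-c_1m}.\tag6$$

Let $T_\xi=\{i\in T:|\xi\cdot v_i|\ge\|\xi\|/5\}$. The maximum $M_0$ of $|\xi_1+\xi_2t|$ over $t\in[0,1]$ is attained at an endpoint. It satisfies $|\xi_2|\le2M_0$ and $\|\xi\|\le\sqrt5M_0$. On the quarter of $[0,1]$ next to that endpoint, $|\xi_1+\xi_2t|\ge M_0/2\ge\|\xi\|/5$. Therefore $|T_\xi|\ge cm$.

Choose a thin rectangle $Q=I+\mathrm j[-\tau_0,\tau_0]$ near which $g_0,g_1$ are holomorphic. We may assume that on $Q$ they are bounded by $2H$, and that $\operatorname{Re}(g_0-g_1)'$ has constant sign and modulus at least some $\kappa>0$.

For independent copies $s,s'$ we have $|\chi_\sigma(\xi)|^2=\mathbb E_{s,s'}e^{\mathrm j\psi(p)}$, where
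$$\psi(p)=\xi\cdot\big(\Phi(g_s(p))-\Phi(g_{s'}(p))\big).$$
Fix $s,s'$ and let $D=\{i\in T_\xi:s_i\ne s_i'\}$. By (3), on $Q^m$,
$$\partial_i\psi=(\xi\cdot v_i)\,(g_{s_i}-g_{s'_i})'(p_i)+O(\|\xi\|/m^2).$$
So for large $m$ and each $i\in D$, there is a sign $\epsilon_i$ such that $\epsilon_i\operatorname{Re}\partial_i\psi\ge\kappa\|\xi\|/10$ throughout $Q^m$.

Let $\omega(p_i)$ be the distance from $p_i$ to the endpoints of $I$, and let $0<t\le\tau_0/|I|$. For each $i\in D$ in turn, use Cauchy's theorem to replace integration over $I$ by integration along
$$\tilde p_i=p_i+\mathrm j\,\epsilon_i\,t\,\omega(p_i).$$
This contour has the same endpoints as $I$. Put $\tilde p_i=p_i$ for $i\notin D$. Since $\psi(p)$ is real, integrating its derivative along the segment from $p$ to $\tilde p$ gives
$$\operatorname{Im}\psi(\tilde p)\ge\frac{\kappa\xi_0t}{10}\sum_{i\in D}\omega(p_i).$$
Consequently $|\mathbb E_pe^{\mathrm j\psi}|\le q(t)^{|D|}$, where
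$$q(t)=\sqrt{1+t^2}\ \mathbb E\,e^{-\kappa\xi_0t\,\omega(p_1)/10}.$$
We have $q(0)=1$ and $q'(0)<0$, so we can fix $t$ with $q:=q(t)<1$. Averaging over $s,s'$ yields $\mathbb E_p|\chi_\sigma(\xi)|^2\le((1+q)/2)^{|T_\xi|}$. This proves (6).

*Step 4: inversion.* Let $W=e^{c_1m/4}$ and $w(\xi)=e^{-\|\xi\|^2/(2W^2)}$. By (6),
$$\mathbb E_p\int_{\|\xi\|>\xi_0}w\,|\chi_\sigma|\le2\pi e^{-c_1m/2}.$$
Apply Markov's inequality and a union bound over $\mathcal S$. Outside an event of probability $Cm^3e^{-c_1m/2}$, this integral is at most $\xi_0^2/(8m)$ for all $\sigma\in\mathcal S$ simultaneously.

For such a $p$, choose $\sigma$ as in (4). By (5) and the formula for the Fourier transform of a Gaussian,
$$2\pi W^2\,\mathbb E_s\,e^{-W^2\|\Phi(g_s(p))\|^2/2}=\int_{\mathbb R^2}w\,\chi_\sigma\ge\frac{\xi_0^2}{8m}.$$
Hence some $s$ satisfies
$$\|\Phi(g_s(p))\|^2\le2W^{-2}\log(16\pi mW^2/\xi_0^2)\le Cm\,e^{-c_1m/2}.$$
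The lemma follows for large $m_0$. ∎

### A.4 Proof of Theorem 2

For part 1, let $\mu=\mathbb E\,h_0(p_1)$ and $g_0=h_0-\mu$. For parts 2 and 3, take $\mu,g_0,g_1$ as in Appendix A.3. Apply Lemma 1 with every unit delivering $\mu$. We call the resulting angles and flows the *base* angles and flows.

All our solvers set trunk magnitudes to $1$. They keep the base angles outside the cells, at the ends of corridors, and at the roots of pendant trees. Every trunk line that is not inside a cell then carries its base flow. Each unit is placed exactly on a branch, rotated by the angle of its terminal. The only remaining loss is thus the active mismatch at the trunk buses of the cells.

Consider one cell, and write $m$ for its own number of units.

**Lemma 4.** *Fix a constant $A\ge2H$, and let $C_0$ be large enough. There is a map $\Phi$ that satisfies the hypotheses of Lemma 3 on the polydisc $|a_i|\le A$ and has the following property. If the units deliver $\mu+a_i$, with $a_i$ real and $|a_i|\le A$, then the free angles of the cell can be chosen continuously in $a$ so that its squared mismatches sum to at most $Cm\|\Phi(a)\|^2$.*

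*Proof.* In a pendant tree, add to the base flow of each line, directed toward the root, the sum of the $a_i$ below it. Recover the angles from the root downward with $\arcsin$. The only mismatch is at the root and has modulus $|\sum_i a_i|$. We may take $\Phi(a)=\sum_ia_iv_i$.

In a corridor, let $F_l$ be the base flow from bus $l$ to bus $l+1$, and let $f_l=a_1+\dots+a_l$. Define
$$\Phi_1(a)=f_m,\qquad\Phi_2(a)=\frac bm\sum_{l=1}^{m-1}\Big(\arcsin\frac{F_l+f_l}b-\arcsin\frac{F_l}b\Big).$$
On the polydisc, $|F_l+f_l|\le(H+A)n$. Hence $\partial_i\Phi=v_i+O(n^2/b^2)$. Since $b\ge C_0n^2$ and $m\le n$, this gives (3).

Assign to line $l$ the angle difference
$$\arcsin\frac{F_l+f_l}b-\frac{m\,\Phi_2(a)}{(m-1)b}.$$
These differences have the same sum as the base differences, so both ends keep their base angles. The flow on line $l$ is within $2|\Phi_2|$ of $F_l+f_l$. The mismatch is therefore at most $4|\Phi_2|$ at each of the buses $1,\dots,m-1$, and at most $|\Phi_1|+2|\Phi_2|$ at bus $m$. ∎

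*Part 3.* Choose the first $s\in\{0,1\}^m$ that minimizes $\|\Phi(g_s(p))\|$, and apply Lemma 4 with $a=g_s(p)$. We always have $\|\Phi(a)\|\le Cm$. By Lemma 3, the expected loss of the cell is at most $Cm(e^{-2cm}+m^2e^{-cm})\le e^{-c'm}$.

*Parts 1 and 2.* Given branches $s$, put
$$z=\sum_ig_{s_i}(p_i)v_i,\qquad G=\sum_iv_iv_i^\top,\qquad e_i=v_i^\top G^{-1}z,\qquad a=g_s(p)-e.$$
The matrix $G/m$ converges to a positive definite matrix. For $m\ge m_0$ it follows that $|e_i|\le C$ and $\|e\|^2=z^\top G^{-1}z\le C\|z\|^2/m$. Take $A\ge H+C$ in Lemma 4. Since $\sum_ia_iv_i=0$, inequality (3) gives $\|\Phi(a)\|\le C/m$.

Use the angles that Lemma 4 associates with $a$. The units actually deliver $\mu+a_i+e_i$, so the loss of the cell is at most
$$2\|e\|^2+Cm\|\Phi(a)\|^2\le C(\|z\|^2+1)/m.$$

For part 1, take $s=0$. The terms of $z$ are independent and centered, so $\mathbb E\|z\|^2\le Cm$. The expected loss of the cell is $O(1)$, and the solver is continuous.

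For part 2, Lemma 2 with $y=0$ and $E=\{1,\dots,m\}$ gives $s\in\mathcal S$ with $\|z\|\le6H$. Taking the first such $s$, the loss of the cell is $O(1/m)$.

In all three cases the states in a cell and its units depend only on the inputs of that cell, so the solver is $r$-local. With $m$ again denoting the lower bound in the theorem, there are at most $n/m$ cells. Summing their losses completes the proof. ∎

### A.5 Proof of Corollary 1

**Lower bounds** The function $\eta(w)=w\log(eM/w)$ is concave and increasing on $[0,1]$, with $\eta(0)=0$. A label that is nonzero with probability $w$ has entropy at most $\eta(w)$. The individual entropies of the $n$ labels therefore sum to at most $n\,\eta(\operatorname{err})$. We use Theorem 1 with $r=k-1$.

On the feeder, form $t=\lfloor n/(3k)\rfloor\ge n/(6k)$ disjoint groups of $3k$ consecutive units. In each group let $S$ be the middle $k$ units, and let $\mathcal N$ consist of all buses of the group. Theorem 1, subadditivity of entropy and Jensen's inequality give
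$$\mathcal L\ \ge\ \frac{ct}n\exp\Big(-\frac{4n\,\eta(\operatorname{err})}t\Big)\ \ge\ \frac ck\,e^{-24k\,\eta(\operatorname{err})}.\tag7$$

On the tree grid, take $S=\{u\}$ for each unit $u$. Let $\mathcal N_u$ be the ball of radius $k$ around its input bus, together with all units that the ball meets. It avoids the root because $k\le\log_2n$. It contains at most $C\sum_{l\le k}2^{\min(l,k-l)}\le C\nu$ buses, and each bus lies in at most $C2^k=C\nu^2$ of these sets.

The units in $\mathcal N_u$ belong to the bottom subtree of height $\lfloor k/2\rfloor$ that contains $u$. These subtrees partition the units into groups of size at most $\nu$. The average over $u$ of the joint entropy in $\mathcal N_u$ is thus at most $\nu\,\eta(\operatorname{err})$. Theorem 1 and Jensen's inequality give
$$\mathcal L\ge c\,\nu^{-3}e^{-4\nu\,\eta(\operatorname{err})}.\tag8$$

The lower bound in (a) follows from $\eta\le\log(eM)$. The lower bounds in (b) follow by setting $\operatorname{err}=0$. If $M=1$, all entropies vanish, and the argument for (7) gives $\mathcal L\ge c/k$ for every DSS.

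**Upper bounds** Let $D_0$ be the diameter of the unit. Cut the feeder into corridors with between $\lfloor k/4\rfloor$ and $2\lfloor k/4\rfloor$ units. In the tree grid, take as cells the bottom subtrees of height $\lfloor(k-1)/2\rfloor-D_0$. For $k\ge k_0$, each cell carries $\Theta(\nu)$ units and, together with them, has diameter at most $k-1$.

Theorem 2(3), Property 2 and dominated convergence give $\mathcal L_k^*\le e^{-c\nu}$. The solver of Theorem 2(1) is continuous and has $x_u=h_0(p_u)$, so all sufficiently close uniform approximations of it are faithful. This gives the upper bound $C/k$ on the feeder, also when $M=1$.

**Part (c)** If $\mathcal L(f)\le\sqrt{\mathcal L_k^*}\le e^{-c\nu/2}$, then (7) or (8) implies
$$24\,\nu\,\eta(\operatorname{err}(f))\ge c\nu/2-3\log\nu-C\ge c\nu/4$$
for $k\ge k_0$. Since $\eta$ is continuous and vanishes at $0$, this forces $\operatorname{err}(f)\ge w_0$.

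**Part (d)** Let $\bar U_i$ be the conditional expectation of $U_i^*$ given the inputs within distance $k-1$ of bus $i$. By Property 2 and orthogonality, every minimizing sequence for the proxy objective converges to $\bar U$ in $L^2$.

In both families each trunk bus is at most $n$ lines from the slack bus. By Lemma 1, all trunk angles of $U^*$ are $O(n^2/b)=O(1/C_0)$. For a bus $i$ of unit $u$, the state $U_i^*$ differs from $U_i^0(p_u)$ only by the angle of the terminal. Moreover $p_u$ is within reach of $i$ when $k>D_0$. Hence $\|\bar U_i-U_i^0(p_u)\|=O(1/C_0)$.

For large $C_0$, the solver $\bar U$ therefore satisfies $|x_u-h_0(p_u)|\le\Gamma/2$ for all $u$, almost surely. Convergence in probability to $\bar U$ gives $\operatorname{err}\to0$. ∎

### A.6 Proofs of Properties 3 and 4

**Lemma 5.** *Suppose that at some input $p_0$ the voltage vectors with sufficiently small $\ell^{\rm unit}$ form a bounded set. Suppose also that at every solution with terminal voltage $1$, the Jacobian of the inner equations is invertible and the delivered power has nonzero derivative in $p$. If at least one solution exists, then the unit is regular on suitable intervals arbitrarily close to $p_0$, on either side of it.*

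*Proof.* By rotation we may take the terminal voltage $v$ real and positive. Consider the map that sends $v$ and the inner voltages to $v-1$ and the inner mismatches at $p_0$. Its zeros form a compact set, and each has an analytic local inverse. They are therefore finite in number. By compactness, the preimage of a small ball around $0$ is covered by these local inverses.

Changing $p$ translates one coordinate of the target. The local inverses thus define analytic branches, and their Lipschitz continuity gives (1). Keep one branch for each distinct delivered-power function. Distinct analytic functions agree only at isolated points. On a short interval near $p_0$ that avoids these points, their ranges are disjoint and their derivatives do not vanish. ∎

*Proof of Property 3.* Put $Z=R+\mathrm jX$. With terminal voltage $1$, the inner equation and the delivered power are
$$V(\bar V-1)=\bar Zp,\qquad x=\operatorname{Re}\frac{V-1}Z.$$
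The mismatch grows quadratically in $|V|$, so the boundedness hypothesis holds. At $p_0=0$ the solutions are $V=1$ and $V=0$. The differentials of the left side at these points are $\overline{dV}$ and $-dV$, and both are invertible. They give
$$h_0'(0)=1,\qquad h_1'(0)=-\operatorname{Re}\frac{\bar Z}Z=\frac{X^2-R^2}{X^2+R^2}\in(0,1).$$
Apply Lemma 5 on an interval of negative injections. There $V\ne0$, so magnitudes and angles can be chosen continuously. ∎

*Proof of Property 4.* With magnitudes equal to $1$, a line draws the active power $\varphi(\theta_i-\theta_l)$ from bus $i$, where
$$\varphi(\delta)=g(1-\cos\delta)+\beta\sin\delta.$$
Decrease $\tau$ so that $\varphi'>0$ on $[-\tau,\tau]$. Take a ring with buses $0,\dots,N-1$, where $N=2L+1$ is large. Bus $0$ is the terminal and bus $1$ is the input bus. At first give every inner bus the injection $p_0=2g(1-\cos(2\pi/N))$.

*The two states.* The angles $\theta_i=2\pi i/N$ solve the inner equations. This is branch $1$.

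For branch $0$, impose $\theta_i=\theta_{N-i}$ and write $\delta_i=\theta_i-\theta_{i-1}$. Then $\delta_{L+1}=0$, and the inner equations become
$$\varphi(\delta_i)=p_0-\varphi(-\delta_{i+1}),\qquad i=L,\dots,1.$$
For $0\le\delta\le\tau$ we have $0\le-\varphi(-\delta)\le\varphi(\delta)$. By induction, for large $N$ the recursion has a solution with $0<\delta_i<\tau$ and $\varphi(\delta_i)\le Lp_0=O(1/N)$.

*Their derivatives.* At either state, the Jacobian of the $N$ active powers with respect to the angles has zero row sums. Its entries between neighbors are $-\varphi'(\theta_i-\theta_l)<0$. By the maximum principle, it becomes invertible when row and column $0$ are deleted. If $y$ is a positive left null vector, differentiation along the branch gives $h'=y_1/y_0$.

On branch $1$ the Jacobian is circulant, so $y$ is constant and $h_1'=1$. On branch $0$, define $y_0,\dots,y_L$ by $y_0=1$ and $y_i\varphi'(\delta_i)=y_{i-1}\varphi'(-\delta_i)$, and put $y_{N-i}=y_i$. Then $y_i\varphi'(\theta_i-\theta_l)=y_l\varphi'(\theta_l-\theta_i)$ on every line, so $y$ is a left null vector. It gives
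$$h_0'=\varphi'(-\delta_1)/\varphi'(\delta_1)\in(0,1).$$
Both states, their angle bounds and the inequality $h_0'<h_1'$ persist under small changes of the inner injections.

*The remaining states.* On the torus of inner angles, consider the Jacobian determinants of the two maps
$$(\operatorname{Re}S_1,\dots,\operatorname{Re}S_{N-1})\qquad\text{and}\qquad(x,\operatorname{Re}S_2,\dots,\operatorname{Re}S_{N-1}).$$
Their ratio, the second over the first, is $h'$. Both are analytic, and both are nonzero at $\theta=0$, where $h'=1$. Their zero sets are therefore null. So are the images of these sets under the first map, which is smooth.

Perturb the vector of inner injections to a point outside these images. Every solution then has an invertible Jacobian and $h'\ne0$. The magnitude equations add a triangular block to the Jacobian, and they ensure boundedness. Lemma 5 now shows that the unit is regular, and $h_0'<h_1'$ makes it dissipative. ∎
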